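# Frugal Intermediaries and Decoy Products in Monopolistic Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist posts a menu of qualities, and an intermediary then designs what the buyer learns about his valuation. Kyriazis and Lou (2026) study intermediaries who favor high quality. We ask what happens when the intermediary is *frugal* and favors low quality. A seller who may list sufficiently high qualities can exploit him with premium items that are never sold. If the hazard rate is increasing and marginal cost grows at least proportionally with quality, every nonzero bias, of either sign, then gives her strictly more than the Mussa–Rosen profit. With no quality ceiling, the same cost condition, and an explicit inequality between the bias and the prior mean, her value is exactly the full surplus of an uninformed buyer. For any continuous positive density and any smooth strictly convex cost with bounded efficient quality, we find her limiting profit as a downward bias $\beta$ vanishes. The limit exceeds the Mussa–Rosen profit exactly when the ceiling grows at least exponentially in $1/\beta$. In the uniform-quadratic case without a ceiling, profit jumps from $1/12$ to $4/27$, which is what the seller would earn by controlling information herself.

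## 1 Introduction

Buyers who cannot judge a product turn to advisers, and a common fear is that the adviser will talk them into buying too much. An obvious remedy is an adviser who leans the other way. Procurement offices employ reviewers who prefer modest specifications, and a household can instruct a shopping assistant to discourage upgrades. One would expect such advisers to be bad for sellers.

We test this expectation in the model of Kyriazis and Lou (2026), henceforth KL. A seller (she) posts a menu. An intermediary (he) then commits to a signal about the buyer's valuation. He maximizes the buyer's surplus plus $b$ times the quality purchased. KL take $b\ge0$ and argue that profit falls as $b$ decreases, reaching the Mussa–Rosen level at zero. Does it keep falling when $b$ turns negative?

To see why it need not, consider a software vendor who wants to sell a standard package. She also lists a much larger package at a barely higher unit price. Even mildly good news would send the client to the larger package, which a frugal adviser dislikes, so the adviser withholds good news. He must then withhold bad news too, because its absence would be good news. The client learns nothing and buys the standard package for nearly its expected value. The larger package is a *decoy*. It is never produced, and it serves only to change what the adviser says.

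We obtain three main results.

First, an unbiased intermediary is the worst one the seller can face. This holds when the hazard rate is increasing, marginal cost grows at least proportionally with quality, and the quality ceiling is high enough (Proposition 2).

Second, we find the seller's exact value against a highly frugal intermediary. Under the same cost condition, with no ceiling, and when the bias is large enough relative to the prior mean, the best she can do is to silence him (Proposition 3). The buyer's rent vanishes along every maximizing sequence of menus whenever the bias is strictly above our threshold.

Third, we solve the limit of small bias without the hazard-rate or cost conditions (Proposition 4). Let $b=-\beta$ tend to zero while $\beta$ times the logarithm of the ceiling tends to $L$. The seller then earns what she would if she could cap the buyer's posterior mean at any feasible level within $L$ of the top valuation. For every $L>0$ this strictly beats the Mussa–Rosen profit. A vanishing upward bias has no such effect.

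Thus the quality ceiling, a technical bound in standard screening, determines how far frugal advice can be exploited. A policy that makes advisers more cautious can remove the buyer's surplus once sellers redesign their product lines.

### Related Literature

The screening environment is that of Mussa and Rosen (1978). KL add the intermediary and analyze finite menus for $b\ge0$. We allow either sign and arbitrary menus. Bergemann, Heumann and Morris (2026), henceforth BHM, let the seller design information herself, so their profit bounds ours from above. KL show that a single-item BHM optimum is attainable when the upward bias is large. We show that, without a ceiling, it is also approached when a downward bias is small. Malenko and Tsoy (2019) use the same form of bias in auctions with cheap talk.

Our constructions choose the menu so that the information designer's indirect utility is a price function in the sense of Dworczak and Martini (2019). This idea is due to Mensch, Ravid and Thereze (2026), and KL adapt it in their bias-cancelling mechanisms. What is new is that, for $b<0$, the resulting differential equation has an increasing homogeneous solution, which the seller can add to any menu. We also use the demand-profile method (Wilson, 1993), the convex-function representation of signals (Gentzkow and Kamenica, 2016), and upper censorship (Kolotilin, Mylovanov and Zapechelnyuk, 2022). Comparisons of informed and uninformed buyers go back to Lewis and Sappington (1994) and Johnson and Myatt (2006).

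Unchosen items affect demand in Simonson (1989), and they convey the firm's information in Kamenica (2008). They exploit naive consumers in Eliaz and Spiegler (2006), and Heidhues and Kőszegi (2010) find that slight naivete can have discontinuous effects. Here everyone is rational and the seller has no private information. The decoy works through a third party.

### Organization of the Paper

Section 2 sets up the model. Section 3 builds the decoy tariff and compares biased and unbiased intermediaries. Sections 4 and 5 treat large and small downward biases. Section 6 works out the uniform-quadratic case, Section 7 relates the model to costly learning, and Section 8 concludes. The Appendix contains the proofs.

## 2 Model

The buyer's valuation $\theta\in[0,1]$ has distribution $F$, with mean $\mu$ and a continuous, strictly positive density $f$. Unlike KL, we assume an increasing hazard rate only where stated. If quality $q$ is sold at price $t\ge0$, the buyer, intermediary and seller receive
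$$\theta q-t,\qquad(\theta+b)q-t,\qquad t-c(q).$$
The intermediary is *frugal* if $b<0$, and we then write $\beta=-b$.

The cost $c$ is increasing, strictly convex and continuously differentiable, with $c(0)=0$ and $c'(Q)=1$ for some $Q>0$. For $w\in[0,1]$, let
$$S(w)=\max_{x\ge0}\{wx-c(x)\},$$
and let $x_w$ be the maximizer. Thus $Q=x_1$ is the highest quality that is ever efficient.

The seller posts a compact menu that contains $(0,0)$ and has qualities at most $\bar q\in[Q,\infty]$. The case $\bar q=\infty$ allows any bounded menu. The intermediary then chooses a signal, and the buyer selects an item given his posterior mean $w$.

The buyer's choices form a bounded, nonnegative, nondecreasing *schedule* $q(\cdot)$ on $[0,1]$, and every such schedule arises from a menu. His rent, his payment and the intermediary's indirect utility are
$$U(w)=\int_0^wq(y)\,dy,\qquad t(w)=wq(w)-U(w),\qquad u(w)=U(w)+bq(w).$$

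For a distribution $G$ on $[0,1]$ and $s\in\mathbb R$, let $R_G(s)=\int(w-s)_+\,dG(w)$. The feasible distributions of posterior means form the set $MPC(F)$ of those $G$ with mean $\mu$ and $R_G\le R_F$. An outcome $(q,G)$ is *obedient* if $G$ maximizes $\int u\,dG$ over $MPC(F)$. The seller's value is
$$\Pi(b,\bar q)=\sup\left\{\int[t-c(q)]\,dG:\ (q,G)\text{ is obedient and }q\le\bar q\right\}.$$
Dropping obedience gives the BHM profit $\Pi^{BHM}$. Dropping obedience and fixing $G=F$ gives the Mussa–Rosen profit $\Pi^{MR}$.

Our upper bounds hold however the buyer breaks ties. The schedules we construct are continuous when $b<0$. When $b>0$, they break ties toward higher quality, as in KL.

## 3 Preliminary Analysis

### 3.1 Reformulating the Problem by Upgrades

View a product as a stack of small upgrades indexed by $x\in[0,q(1))$. Upgrade $x$ has price and demand
$$s(x)=\inf\{w:q(w)>x\},\qquad D_G(x)=G(\{w:q(w)>x\}).$$
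By Fubini's theorem,
$$\int[t-c(q)]\,dG=\int_0^{q(1)}[s(x)-c'(x)]D_G(x)\,dx,\tag{1}$$
$$\int u\,dG=\int_0^{q(1)}[R_G(s(x))+bD_G(x)]\,dx.\tag{2}$$

**Definition 1.** For $a\in[\mu,1)$, let $v(a)$ solve $\mathbb E[\theta\mid\theta\ge v(a)]=a$. Set $v(1)=1$, and $v(a)=0$ for $a<\mu$. For $a\in[\mu,1]$, the *upper censorship* $F^a$ reveals valuations below $v(a)$ and pools the rest at $a$.

Thus $F^1=F$, and $F^\mu$ is silence. Define
$$P_a(x)=\max_{0\le s\le a}\,(s-c'(x))_+\big[1-F(\min\{s,v(a)\})\big],\qquad V(a)=\int_0^QP_a(x)\,dx.$$
For $x<x_a$, the largest maximizer is nondecreasing in $x$, by increasing differences. These prices therefore define a schedule. By (1), $V(a)$ is the seller's optimal profit when information is fixed at $F^a$. The function $V$ is continuous, with $V(1)=\Pi^{MR}$ and $V(\mu)=S(\mu)$.

### 3.2 The Logarithmic Tariff

For a Lipschitz schedule, $u'=q+bq'$ almost everywhere. Adding a multiple of $e^{-w/b}$ to the schedule therefore leaves the intermediary's incentives unchanged. This exponential is increasing, and so is itself a schedule, exactly when $b<0$.

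For $\beta,A>0$ and $s_0\in[0,\mu]$, consider
$$q(w)=A\big(e^{(w-s_0)/\beta}-1\big)_+.\tag{3}$$
It prices upgrade $y$ at $s_0+\beta\ln(1+y/A)$. Integrating gives
$$U(w)-\beta q(w)=-A(w-s_0)_+.\tag{4}$$
When $b=-\beta$, the best responses are thus exactly the feasible distributions supported on $[s_0,1]$.

**Proposition 1.** *Fix $\beta>0$, $x>0$ and $A\ge\beta x/\mu$. Use (3) with $s_0=\mu-\beta\ln(1+x/A)$, so that the highest listed quality is $(x+A)e^{(1-\mu)/\beta}-A$. Silence is a best response if $b=-\beta$, and it is the only best response if $b<-\beta$. Under silence, the buyer purchases quality $x$ and keeps a rent of at most $\beta x^2/(2A)$. Consequently,*
$$\Pi(b,\infty)\ge S(\mu)\quad\text{for every }b<0.$$

To use this menu, the seller needs to know only the prior mean and a lower bound on the intermediary's frugality.

### 3.3 Benchmark: The Unbiased Intermediary

KL show that $\Pi(0,\bar q)=\Pi^{MR}$. This also follows from Proposition 4(iii) below. To compare it with the profit from silence, we use a condition on costs.

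**Assumption 1.** The ratio $c'(x)/x$ is nondecreasing on $(0,\infty)$.

This holds whenever marginal cost is convex and $c'(0)=0$.

**Proposition 2.** *Suppose that $f/(1-F)$ is nondecreasing.*

*(i) If $b>0$, then $\Pi(b,\bar q)>\Pi^{MR}$ for every $\bar q\ge Q$.*

*(ii) If $b<0$ and Assumption 1 holds, then $\Pi(b,\bar q)>\Pi^{MR}$ for all sufficiently large $\bar q$.*

*In both cases, some menu earns more than $\Pi^{MR}$ against every best response of the intermediary.*

The two parts have different sources. An upward-biased intermediary may sacrifice sales of high upgrades to increase sales of low ones. Under an increasing hazard rate, low upgrades carry the larger markups, so the seller welcomes this trade. Part (ii) combines Proposition 1 with the inequality $S(\mu)>\Pi^{MR}$, which holds under these hypotheses.

## 4 Highly Frugal Intermediary

The seller might prefer to let some information through and screen on it. A frugal intermediary makes this costly, because he will garble a signal unless its high realizations leave the buyer enough rent. To measure this cost, let
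$$k(y)=\frac1y-\frac1{e^y-1},\qquad k(0)=\frac12.$$
The function $k$ decreases to zero, since $k'(y)=-y^{-2}+(2\sinh(y/2))^{-2}<0$.

**Lemma 1.** *Let $(q,G)$ be obedient at $b=-\beta$, and let $\underline w=\min\operatorname{supp}G$. For $G$-almost every $w$,*
$$U(w)\ge k\!\left(\frac{w-\underline w}{\beta}\right)(w-\underline w)\,q(w).$$

In ordinary screening, a type's rent depends on the qualities offered to lower types. Here it is also bounded below by a multiple of his own quality, so excluding lower types does not remove it.

Define
$$\rho(\beta)=1-k(1/\beta)=1-\beta+\frac1{e^{1/\beta}-1},$$
which decreases from $1$ to $1/2$ as $\beta$ grows.

**Proposition 3.** *Suppose that Assumption 1 holds and $\mu\ge\rho(\beta)^2$. Then*
$$\Pi(-\beta,\infty)=S(\mu).$$
*If $\mu>\rho(\beta)^2$, then along every maximizing sequence of obedient outcomes, $G$ converges to silence and the buyer's expected rent tends to zero.*

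*Conversely, if $\mu<\rho(\beta)^2$ and $c(x)=x^2/2$, some prior with mean $\mu$ has $\Pi(-\beta,\infty)>S(\mu)$.*

KL's result for large upward bias assumes a twice differentiable density with
$$f'(\theta)<0\ \Rightarrow\ f''(\theta)\le0.\tag{5}$$
This implies $\mu\ge1/3$ (see the Appendix), and $\rho(1.1)^2<1/3$. Under (5) and Assumption 1, Proposition 3 therefore gives the seller's value for every $\beta\ge1.1$.

**Example 1.** Proposition 2(ii) fails without the hazard-rate condition. Let $c(x)=x^2/2$, fix $\mu\in[\rho(\beta)^2,1)$, and concentrate the prior near $0$ and $1$. Then $\Pi^{MR}$ is close to $\mu/2$, while $\Pi(-\beta,\infty)=\mu^2/2$.

## 5 Low Bias

When $\beta$ is small, the intermediary nearly shares the buyer's preferences over ordinary products, so the seller cannot stop him from informing the choice among them. The two still disagree substantially about very high qualities. The seller can use those to deter all news above a level $a$. Our main result says that, in the limit, she can do nothing more.

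**Proposition 4.** *Let $\bar q_n\in[Q,\infty]$.*

*(i) If $\beta_n>0$, $\beta_n\to0$ and $\beta_n\ln\bar q_n\to L\in[0,\infty]$, then*
$$\lim_n\Pi(-\beta_n,\bar q_n)=\max\big\{V(a):\ \max\{\mu,1-L\}\le a\le1\big\}.$$
*The limit can be approached with menus to which the intermediary has a unique best response.*

*(ii) This limit strictly exceeds $\Pi^{MR}$ if and only if $L>0$.*

*(iii) If $b_n\ge0$ and $b_n\to0$, then $\Pi(b_n,\bar q_n)\to\Pi^{MR}$, whatever the ceilings.*

In particular, $\Pi(\cdot,\infty)$ is discontinuous at zero for every prior and cost in Section 2.

The asymptotically optimal menu starts from the optimal schedule for $F^a$. It smooths the lower part and replaces the jump $\Delta$ at $a$ by $\Delta e^{(w-a)/\beta}$. Below $a$, this term vanishes as $\beta\to0$. Above $a$, it explodes but is never purchased. It must continue up to $w=1$, which requires a ceiling of order $e^{(1-a)/\beta}$. This explains the constraint $a\ge1-L$.

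**Corollary 1.** *If a single-item menu attains $\Pi^{BHM}$, then $\Pi(-\beta,\infty)\to\Pi^{BHM}$ as $\beta\downarrow0$.*

BHM show that a single item attains $\Pi^{BHM}$ when $c'''\ge0$ and (5) holds (see KL, Section 4.1). These are the hypotheses under which KL find a strongly upward-biased intermediary to be redundant. Without a ceiling, a barely frugal one is almost redundant as well.

## 6 The Uniform-Quadratic Environment

Let $F$ be uniform and $c(x)=x^2/2$. With an unbiased intermediary, profit is $1/12$ and the buyer's rent is $1/24$. The BHM profit is $4/27$, which KL attain for $b\ge1/3$.

**Proposition 5.** *In the uniform-quadratic environment, for $0<\beta<1$,*
$$\max\left\{\frac18,\ \frac4{27}(1-\beta)^3\right\}\le\Pi(-\beta,\infty)\le\frac4{27}.$$
*For every $\beta\ge1/5$, we have $\Pi(-\beta,\infty)=1/8$, and the buyer's rent vanishes along every maximizing sequence.*

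Without a ceiling, every downward bias therefore raises the seller's value by at least one half. For $\beta\ge1/5$, total surplus is the same as under unbiased advice, and all of it goes to the seller. Silence is not optimal for $\beta\le1/20$, where the second lower bound exceeds $1/8$. We do not determine the exact value for $0<\beta<1/5$.

**Example 2.** Decoys need not be enormous when the bias is large. Let $b\le-1$ and apply Proposition 1 with $\beta=1$. With $x=1/3$ and $A=2$, the highest listed quality is below $2=2Q$, and profit is $2\ln(7/6)-2/9>1/12$. With $x=1/2$ and $A=14$, the highest listed quality is below $10$, profit exceeds $0.116$, and rent is at most $1/112$.

## 7 Discussion: Connection to Costly Learning

In Mensch, Ravid and Thereze (2026), the buyer chooses $G$ to maximize the expectation of $U$ minus an exogenous convex learning cost. A frugal intermediary maximizes the expectation of $U-\beta q$. When the schedule is convex, he behaves like their buyer, with learning cost $\beta q$.

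The difference is that the seller now designs this cost. Their seller must give a discount to keep the buyer uninformed. Ours can steepen the cost at posteriors that never occur, which drives the discount to zero. This relies on two features of the KL model: the seller commits to honor loss-making items, and willingness to pay is linear in quality up to the ceiling. One can read $\bar q$ as the range over which both features are credible.

## 8 Conclusion

An intermediary who favors low quality need not protect the buyer. Given a high enough ceiling, unsold premium items let the seller silence him when his bias is large and censor his good news when it is small. Under an increasing hazard rate and Assumption 1, a seller with no ceiling prefers any bias to none. The optimal menu for an intermediate bias or a fixed finite ceiling remains open.

## Appendix

### Preliminaries

Under Assumption 1, $c'(0)=0$, so $S$ is strictly increasing. The derivative of $z\mapsto S(\sqrt z)$ is $x/(2c'(x))$ at $x=x_{\sqrt z}$, which is nonincreasing. By Jensen's inequality, every random variable $Y$ with values in $[0,1]$ then satisfies
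$$\mathbb ES(Y)\le S\big(\sqrt{\mathbb EY^2}\big).\tag{6}$$

The next two lemmas need neither Assumption 1 nor an increasing hazard rate. The first describes a deviation that keeps the signal above $a$ and reveals as much as possible below $a$.

**Lemma 2.** *Let $(q,G)$ be obedient at $b\in\mathbb R$, and let $a\in(0,1)$. There is $v\in[v(a),a]$ such that*
$$H(w)=\begin{cases}F(\min\{w,v\}),&w<a,\\G(w),&w\ge a\end{cases}$$
*belongs to $MPC(F)$, the function $J=R_H-R_G$ is nonnegative, and*
$$\int_0^{q(a)}J(s(x))\,dx\le b\int_0^{q(a)}[D_G(x)-D_H(x)]\,dx.\tag{7}$$

*Proof.* The expression $R_F(v)-(a-v)(1-F(v))=\int_v^1(\theta-a)\,dF$ increases strictly from $\mu-a$ to $R_F(a)$ as $v$ runs over $[0,a]$. Choose $v$ so that it equals $R_G(a)$. Since $R_G(a)\ge0$, we have $v\ge v(a)$. For any real $y<v$,
$$(a-y)(1-G(a))\le R_G(y)-R_G(a)\le R_F(y)-R_G(a)\le(a-y)(1-F(y)).$$
Hence $F(v)\le G(a)$, and $H$ is a distribution function.

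By construction, $R_H$ equals $R_G$ above $a$ and $R_F$ below $v$. In between, it is the tangent to $R_F$ at $v$. Convexity gives $R_G\le R_H\le R_F$, so $H\in MPC(F)$.

For $x\ge q(a)$, the set $\{q>x\}$ lies in $(a,1]$. The integrands in (2) for $G$ and $H$ then coincide, and obedience yields (7). ∎

The second lemma shows that a little censorship at the top is profitable. Let $s^M(x)$ be the largest maximizer of $(s-c'(x))(1-F(s))$ over $s\in[0,1]$.

**Lemma 3.** *For $a<1$, write $\delta=1-a$ and define the following functions of $x$:*
$$s=\min\{s^M,a\},\qquad d=1-F(s),\qquad d^a=1-F(\min\{s,v(a)\}).$$
*For each $C\ge0$, there are values of $a$ arbitrarily close to $1$ such that*
$$\int_0^{x_a}\big[(s-c')d^a-C\delta^2(d^a-d)\big]\,dx>\Pi^{MR}.\tag{8}$$

*Proof.* Put $g=1-c'(x)$. Since $f$ is continuous and positive at $1$, as $g,\delta\to0$,
$$P_1(x)\sim f(1)g^2/4,\qquad1-s^M(x)\sim g/2,\qquad1-v(a)\sim2\delta.$$

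Let $W(\eta)=\int_{x_{1-\eta}}^QP_1(x)\,dx$. This is positive and $o(\eta^2)$. Hence $W(2\eta)\ge4W(\eta)$ along some sequence $\eta\to0$, since otherwise $W(\eta)/\eta^2$ would increase under repeated halving. Take $\delta=3\eta/4$ along this sequence.

Extend the integrand in (8) by zero to $[x_a,Q]$. We compare it with $P_1(x)$ according to $r=g/\delta$.

- If $r\le4/3$, the integrand is at least $-o(1)P_1(x)$. It is zero for $r\le1$, and otherwise the subtracted term is $O(\delta^3)$.
- If $4/3\le r\le8/3$, then $d^a\sim2f(1)\delta$ and $s-c'\sim\min\{r/2,r-1\}\delta$, uniformly in $r$. The ratio of the integrand to $P_1(x)$ is $\min\{4/r,\ 8(r-1)/r^2\}+o(1)\ge3/2-o(1)$.
- If $r\ge8/3$, monotonicity of $s^M$ gives $s=s^M$. The integrand is $P_1(x)+(s-c'-C\delta^2)(d^a-d)$. For small $\delta$ this is at least $P_1(x)$, because $s-c'\ge\delta$ when $r\le5$ and $d^a=d$ when $r\ge5$.

The left side of (8) minus $\Pi^{MR}$ is therefore at least
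$$\big(\tfrac12-o(1)\big)[W(2\eta)-W(\eta)]-(1+o(1))W(\eta)\ge\big(\tfrac12-o(1)\big)W(\eta)>0.\qquad∎$$

### Proof of Proposition 1

The bound on $A$ gives $0\le s_0<\mu$. Substitution gives $q(\mu)=x$ and the stated value of $q(1)$. By (4),
$$u(w)=-A(w-s_0)_++(b+\beta)q(w).$$
Since $q$ is convex, $u$ is concave for $b\le-\beta$, so silence is optimal. For $b<-\beta$, it is also strictly concave near $\mu$, which gives uniqueness. Finally,
$$U(\mu)=\beta[x-A\ln(1+x/A)]\le\beta x^2/(2A).$$
Let $A\to\infty$ and take the supremum over $x$. ∎

### Proof of Proposition 2

Let $\varphi=\theta-(1-F)/f$. The Mussa–Rosen schedule $q^M(\theta)=x_{\varphi(\theta)_+}$ is continuous, and $\Pi^{MR}=\mathbb ES(\varphi_+)$.

*Part (i).* Take $a$ close to $1$ and write $v=v(a)$. Let $q=q^M$ on $[0,a)$ and $q=x_a$ on $[a,1]$. Its prices are the $s$ of Lemma 3, and $D_F=d$ and $D_{F^a}=d^a$. The markup
$$m=s-c'=\min\left\{\frac{1-F(s^M)}{f(s^M)},\ a-c'\right\}$$
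is continuous and nonincreasing, with $m(x_a)=0$.

A best response exists because $u$ is upper semicontinuous. Let $G$ be any best response, and put $\Gamma(X)=\int_0^X(D_G-d^a)\,dx$.

First let $0<X\le q(v)$. Apply Lemma 2 at a point $a'\le v$ with $q(a')=X$. For $x<X$, the resulting $H$ has $D_H\ge d=d^a$. Since $b>0$, inequality (7) gives $\Gamma(X)\ge0$.

Next consider $X=x_a$. Compare $G$ with $F^a$ in (2), and use $R_G\le R_F$:
$$b\,\Gamma(x_a)\ge-\int_0^{x_a}(R_F-R_{F^a})(s(x))\,dx\ge-(a-v)\int_0^{x_a}(d^a-d)\,dx.$$
The last step holds because $(R_F-R_{F^a})(s)$ is zero for $s\le v$ and equals $\int_v^s[F(y)-F(v)]\,dy$ for $s\in[v,a]$.

On $[q(v),x_a]$, the function $d^a$ is constant and $D_G$ is nonincreasing. So $\Gamma$ is concave there, and the last lower bound holds throughout that interval. Integrating by parts,
$$\int_0^{x_a}m(D_G-d^a)\,dx=\int_0^{x_a}\Gamma\,d(-m)\ge-\frac{m(q(v))(a-v)}b\int_0^{x_a}(d^a-d)\,dx.$$

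Both $m(q(v))=(1-F(v))/f(v)$ and $a-v$ are $O(\delta)$. By (1), profit is thus at least the left side of (8), for a constant $C$ independent of $a$ and $G$. Lemma 3 completes this part.

*Part (ii).* By (6) and Proposition 1, applied with some $\beta<|b|$, it suffices to show that $\mathbb E\varphi_+^2<\mu^2$.

Write $\theta=h(\tau)$, where $\tau$ is standard exponential and $h(\tau)=F^{-1}(1-e^{-\tau})$. The derivative $h'$ is the inverse hazard rate at $h(\tau)$, so it decreases weakly to zero. Hence $h(\tau)=\int\min\{\tau,r\}\,d\nu(r)$ for a nonzero finite measure $\nu$ on $(0,\infty)$. It follows that
$$\mu=\int(1-e^{-r})\,d\nu,\qquad\varphi(\theta)=h(\tau)-h'(\tau)=\int\varphi_r(\tau)\,d\nu,$$
where $\varphi_r(\tau)=\tau-1$ for $\tau<r$ and $\varphi_r(\tau)=r$ otherwise. Direct integration gives
$$\mathbb E(\varphi_r)_+^2=\begin{cases}r^2e^{-r},&r\le1,\\2/e-e^{-r},&r\ge1.\end{cases}$$
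Both expressions are strictly below $(1-e^{-r})^2$. For the first, use $r<2\sinh(r/2)$. For the second, use $1-z+z^2\ge3/4>2/e$ with $z=e^{-r}$. Minkowski's inequality now gives
$$\|\varphi_+\|_2\le\int\|(\varphi_r)_+\|_2\,d\nu<\mu.\qquad∎$$

### Proof of Lemma 1

Let $Z$ consist of the atoms of $G$ and the points of its support at which $u$ is continuous. Since $u$ has countably many discontinuities, $G(Z)=1$. Fix $w_1<w_2$ in $Z$, and let $\ell$ be the affine function that agrees with $u$ at both points.

We claim that $u\le\ell$ on $[w_1,w_2]$. Let $N_i=\{w_i\}$ if $w_i$ is an atom, and let $N_i$ be a small neighborhood of $w_i$ otherwise. Given $y\in(w_1,w_2)$, the intermediary can merge small multiples of $G(\cdot\mid N_1)$ and $G(\cdot\mid N_2)$, in proportions that make their mean $y$. This garbling is feasible, so it cannot benefit him. Shrinking the neighborhoods gives $u(y)\le\ell(y)$.

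Let $\lambda$ be the slope of $\ell$, and put $h=w_2-w_1$, $q_i=q(w_i)$ and $\chi=U-\ell-\beta\lambda$. Then $\chi(w_i)=\beta(q_i-\lambda)$. Almost everywhere on $[w_1,w_2]$,
$$\beta\chi'=U-u-\beta\lambda\ge\chi.$$
Thus $e^{-w/\beta}\chi(w)$ is nondecreasing, so $q_2-\lambda\ge e^{h/\beta}(q_1-\lambda)$. Equivalently, $\lambda\ge q_1-(q_2-q_1)/(e^{h/\beta}-1)$. Therefore
$$U(w_2)-U(w_1)=\lambda h+\beta(q_2-q_1)\ge hq_1+hk(h/\beta)(q_2-q_1)\ge hk(h/\beta)q_2.$$
Use $U(w_1)\ge0$, and let $w_1$ tend to $\underline w=\inf Z$ within $Z$. At $w=\underline w$ the claim is trivial. ∎

### Proof of Proposition 3

Proposition 1 gives the lower bound. For the upper bound, take an obedient outcome and put $\varepsilon=\mu-\underline w\in[0,\mu]$. Fix any $\kappa$ with $0\le\kappa\le k((1-\underline w)/\beta)$.

By Lemma 1, $t(w)\le Yq(w)$ almost surely, where $Y=w-\kappa(w-\underline w)\in[0,1]$. Profit is then at most $\mathbb ES(Y)$. By (6),
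$$\text{profit}\le S\big(\sqrt{\mathbb EY^2}\big),\qquad\mathbb EY^2=(\mu-\kappa\varepsilon)^2+(1-\kappa)^2\operatorname{Var}_G(w).\tag{9}$$

Since $(w-\underline w)(1-w)\ge0$ on the support, $\operatorname{Var}_G(w)\le\varepsilon(1-\mu)$. Take $\kappa=1-\rho(\beta)$ and use $\varepsilon^2\le\varepsilon\mu$. This gives
$$\mathbb EY^2\le\mu^2-\varepsilon\,[\mu-\rho(\beta)^2],$$
which proves the upper bound.

If the bracket is positive, every maximizing sequence has $\varepsilon\to0$, and hence $\operatorname{Var}_G(w)\to0$. The buyer's rent is at most $\int S\,dG$ minus profit, which tends to zero.

For the converse, use (3) with $s_0=0$ and with $A$ chosen so that $q(1)=\rho(\beta)$. Full disclosure is a best response, and (4) gives $t(1)=\rho(\beta)^2$. Let the prior converge to the distribution on $\{0,1\}$ with mean $\mu$. Profit converges to $\mu\rho(\beta)^2/2$, which exceeds $\mu^2/2=S(\mu)$. ∎

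*Condition (5) implies $\mu\ge1/3$.* If $f'(\theta)<0$, then (5) makes $f$ concave on $[\theta,1]$, so $f(\theta)+(1-\theta)f'(\theta)\ge f(1)>0$. The left side is also positive when $f'(\theta)\ge0$. Thus $f(\theta)/(1-\theta)$ is increasing. So $f$ dominates the density $2(1-\theta)$, whose mean is $1/3$, in the likelihood-ratio order.

### Proof of Proposition 4

We prove (i) and (iii) together. Write $b_n=-\beta_n$ in case (i), and set $L=0$ in case (iii).

*Step 1: the seller can approach $V(1)$.* Approximate the Mussa–Rosen schedule almost everywhere by smooth schedules with values in $[0,Q]$ and $q'>0$ on $[0,1]$. For each of these, $u''=q'+b_nq''>0$ when $n$ is large. Full disclosure is then the unique best response. Hence $\liminf_n\Pi(b_n,\bar q_n)\ge V(1)$.

*Step 2: she can approach $V(a)$ when $\max\{\mu,1-L\}<a<1$.* Let $v=v(a)$, and let $q^*$ be the right-continuous optimal schedule for $F^a$ from Section 3.1. None of its prices lies in $[v,a)$, because raising such a price to $a$ loses no demand. So $q^*$ is constant on $[v,a)$, and $q^*(a)=x_a$.

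Put $\sigma(w)=q^*(\min\{w,v\})$ for $w\ge0$, and $\Delta=x_a-\sigma(v)\ge0$. For $\beta=\beta_n$, define
$$q_\beta(w)=\int_0^\infty\sigma(w+\beta z)e^{-z}\,dz+\Delta e^{(w-a)/\beta}.$$
This schedule is Lipschitz and nondecreasing. For large $n$ it satisfies $q_\beta(1)\le Qe^{(1-a)/\beta}<\bar q_n$.

We have $u'=q_\beta-\beta q_\beta'=\sigma$ almost everywhere. Thus $u$ is convex, and it is affine on $[v,1]$. It follows that $F^a$ is a best response. As $\beta\to0$, $q_\beta$ converges to $q^*$ boundedly and pointwise on $[0,a]$, including at $a$. Profit under $F^a$ therefore converges to $V(a)$.

To make the best response unique, let
$$\psi(w)=(v-w)_+^2-\operatorname{dist}(w,[0,v]\cup\{a\}).$$
Since $\int(v-w)_+^2\,dG=2\int_0^v[R_G(y)+y-\mu]\,dy$, the first term is maximized exactly by those $G\in MPC(F)$ that equal $F$ on $[0,v]$. Among these, only $F^a$ makes the second term vanish. So $F^a$ uniquely maximizes $\int\psi\,dG$.

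Let $r$ solve $r-\beta r'=\psi'$ with $r(0)=2\|\psi'\|_\infty$. Then
$$r(w)=e^{w/\beta}\Big[r(0)-\beta^{-1}\int_0^w\psi'(y)e^{-y/\beta}\,dy\Big]\ge\|\psi'\|_\infty,$$
so $r$ is nonnegative and nondecreasing. Adding $\epsilon r$ to $q_\beta$ adds $\epsilon\psi$ and a constant to $u$, which makes $F^a$ the unique best response. For each $n$, a small enough $\epsilon>0$ respects the ceiling and changes profit arbitrarily little.

Steps 1 and 2 and the continuity of $V$ give the lower bound.

*Step 3: every sequence of outcomes has a limiting cap.* Take obedient outcomes $(q_n,G_n)$ with nonnegative profit, and pass to a subsequence along which profit converges. Since $t_n\le q_n$ and $c'(2Q)>1$, convexity of $c$ gives $\int q_n\,dG_n\le M$ for a constant $M$.

By Helly's theorem, along a further subsequence $q_n$ converges pointwise to a nondecreasing $q_\infty$ with values in $[0,\infty]$. Let
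$$\bar a=\sup\big(\{0\}\cup\{w:q_\infty(w)<\infty\}\big).$$
For $w>\bar a$, we have $G_n([w,1])\le M/q_n(w)\to0$. Each $G_n$ has mean $\mu$, so $\bar a\ge\mu$.

*Step 4: $\bar a\ge1-L$.* Suppose not, and choose $\bar a<w_0<w_1<1$ with $w_1-w_0>L$. Then $U_n(w_0)\to\infty$.

For $w\in[w_0,w_1]$, consider the signal that reports only whether $\theta\ge v(w)$. It induces the posterior mean $w$ with probability at least $1-F(v(w_1))>0$. Its other posterior mean is at most $y=\mathbb E[\theta\mid\theta<v(w_1)]<\mu$. At that posterior, $u_n\ge-|b_n|q_n(y)\to0$.

The intermediary's payoff from $G_n$ is at most $(1+|b_n|)M$. Obedience therefore gives a constant $M'\ge0$ such that $u_n\le M'$ on $[w_0,w_1]$ for all $n$.

In case (iii), this contradicts $u_n(w_0)\ge U_n(w_0)\to\infty$. In case (i), it says that $\beta_nU_n'\ge U_n-M'$ almost everywhere on $[w_0,w_1]$. For large $n$,
$$\bar q_n\ge U_n(w_1)\ge[U_n(w_0)-M']\,e^{(w_1-w_0)/\beta_n}\ge e^{(w_1-w_0)/\beta_n}.$$
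This contradicts $\beta_n\ln\bar q_n\to L<w_1-w_0$.

*Step 5: limiting profit is at most $V(\bar a)$.* Fix $a\in(0,\bar a)$ and $\delta>0$. Apply Lemma 2 at $a$ to obtain $v_n$, $H_n$ and $J_n$. Because $q_n(a)$ is bounded, (7) gives
$$\int_0^{q_n(a)}J_n(s_n(x))\,dx\le|b_n|\,q_n(a)\to0.\tag{10}$$

For $x<q_n(a)$, write $s=s_n(x)\le a$. Then
$$\begin{aligned}\delta D_{G_n}(x)&\le R_{G_n}(s-\delta)-R_{G_n}(s)\\&\le R_{H_n}(s-\delta)-R_{H_n}(s)+J_n(s)\\&\le\delta\big[1-F(\min\{s,v_n\})+\|f\|_\infty\delta\big]+J_n(s).\end{aligned}$$
For $x\ge q_n(a)$, we have directly $D_{G_n}(x)\le1-G_n(a)\le1-F(v_n)$. Since $v_n\ge v(a)$, both cases give
$$D_{G_n}(x)\le1-F(\min\{s_n(x),v(\bar a)\})+e_n(x),$$
where
$$e_n(x)=F(v(\bar a))-F(v(a))+\|f\|_\infty\delta+\mathbf 1_{\{x<q_n(a)\}}\frac{J_n(s_n(x))}\delta.$$

We now bound the integrand in (1).

- If $x>Q$, it is nonpositive.
- If $x\le Q$ and $s_n(x)\le\bar a+\delta$, it is at most $P_{\bar a}(x)+e_n(x)+\delta$.
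- If $x\le Q$ and $s_n(x)>\bar a+\delta$, it is at most $1-G_n(\bar a+\delta)$, which tends to zero.

Integrating and using (10), limiting profit is at most
$$V(\bar a)+Q\big[F(v(\bar a))-F(v(a))+(1+\|f\|_\infty)\delta\big].$$
Let $\delta\downarrow0$ and $a\uparrow\bar a$. Together with Steps 3 and 4, this proves (i) and (iii).

*Step 6: part (ii).* If $L=0$, the limit is $V(1)=\Pi^{MR}$. With $C=0$, the left side of (8) is at most $V(a)$. So Lemma 3 gives values of $a$ arbitrarily close to $1$ with $V(a)>\Pi^{MR}$, which covers every $L>0$. ∎

### Proof of Corollary 1

A single item with price $s$ per unit of quality is bought on an event where $\theta$ has conditional mean at least $s$. That event has probability at most $1-F(v(s))$. By (1), the item earns at most $V(\max\{s,\mu\})$. Hence $\Pi^{BHM}\le\max_{a\in[\mu,1]}V(a)$. Apply Proposition 4(i) with $L=\infty$, and recall that $\Pi\le\Pi^{BHM}$. ∎

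### Proof of Proposition 5

The upper bound is $\Pi^{BHM}=4/27$, and Proposition 1 gives the lower bound $1/8$.

For the other lower bound, let $a=(2+\beta)/3$ and report only whether $\theta\ge2a-1$. The posterior means are $a-1/2$ and $a$. Use (3) with $s_0=a-1/2$, and choose $A$ so that $q(a)=a-\beta$. By (4), this signal is a best response and $U(a)\le\beta q(a)$. Profit is therefore at least
$$2(1-a)\frac{(a-\beta)^2}2=\frac4{27}(1-\beta)^3.$$

Now let $\beta\ge1/5$, and take an obedient outcome with $\underline w=1/2-\varepsilon$. Let $\xi(w)=w^2$ for $w\ge2\underline w$, and $\xi(w)=3\underline ww-2\underline w^2$ otherwise. This function is convex and is at least $w^2$ on $[\underline w,1]$. Hence $\int w^2\,dG\le\int\xi\,dF=(1-2\underline w^3)/3$, which gives
$$\operatorname{Var}_G(w)\le\frac{\varepsilon(3-6\varepsilon+4\varepsilon^2)}6.$$

For $y\ge5/2$,
$$\frac1{k(y)}=y+\frac{y^2}{e^y-1-y}\le y+\frac34,$$
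because the fraction is decreasing and is below $3/4$ at $5/2$. Since $(1-\underline w)/\beta\le5/2+5\varepsilon$, we may use (9) with $\kappa=1/N$, where $N=13/4+5\varepsilon$. This yields
$$\frac14-\mathbb EY^2\ge\frac{\varepsilon}{6N^2}\Big[6(N-\varepsilon)-(N-1)^2(3-6\varepsilon+4\varepsilon^2)\Big].$$
The bracket equals
$$\Big(\frac{69}{16}-\frac{105}8\varepsilon+\frac{159}4\varepsilon^2\Big)+\varepsilon^3(60-100\varepsilon).$$
The quadratic has a negative discriminant, and the last term is nonnegative on $[0,1/2]$. So the bracket is bounded below by a positive constant. Profit is therefore at most $S(1/2)=1/8$, and $\varepsilon\to0$ along every maximizing sequence. The buyer's rent then vanishes as in the proof of Proposition 3. ∎
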